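# TRMC: Optimal Motif Conductance Guarantees for Small Clusters and 2-Connected Motifs under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Motif conductance measures how well a cluster keeps the copies of a small subgraph together. Known algorithms bound the conductance of their output by a function of the optimum, and known hardness results match these bounds at best up to constant factors. We determine the best possible function for graphs that contain a small good cluster.

Suppose that every vertex has sufficiently small relative volume, and that some set of sufficiently small relative volume has motif conductance at most $\varepsilon$. For every fixed motif of order $k$, every $\varepsilon\in(0,1)$ and every $\mu\le 1/2$, our polynomial-time algorithm *TRMC* finds a set of relative volume at most $\mu$ and conductance at most $F_k(\varepsilon,\mu)$, the value of a Gaussian variational problem. Under the Small-Set Expansion Hypothesis, no polynomial-time algorithm does better when the motif is an edge or is 2-connected. Both statements hold up to arbitrarily small changes in the parameters.

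A variant, *TRMC+*, handles clusters of any size when the optimum is small. For normalized cut, its leading constant is optimal under the same hypothesis and for the same motifs. For edges and triangles it returns normalized cut at most $(2\sqrt2/\pi+o(1))\sqrt{\nu^*}$ as the optimum $\nu^*$ tends to zero. This is the Cheeger guarantee divided by $\pi$.

**Keywords:** Higher-order Graph Clustering; Motif Conductance; Small-Set Expansion

## 1 Introduction

Graph clustering looks for vertex sets that are only weakly attached to the rest of a network. Higher-order clustering measures this attachment with motifs, such as triangles or larger cliques. Its standard objective is motif conductance [3], which is NP-hard to minimize. Algorithms are therefore compared by their accuracy guarantees: if the optimum is $\phi^*$, how large can the conductance of the output be?

Benson et al. [3] obtain $2\sqrt{\phi^*}$ for motifs with three vertices. Lin et al. [11] ask for a guarantee that holds for every motif, and state the bound $1/2+\phi^*/2$ for their peeling algorithm PSMC. Behind both bounds lies one question: *what is the best guarantee that any efficient algorithm can offer?*

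For constraint satisfaction problems, Raghavendra [18] answered the analogous question exactly, assuming the Unique Games Conjecture. His theorem does not cover clustering, because the limit on the volume of a cluster is a global constraint. For such problems one starts from the Small-Set Expansion Hypothesis (SSEH) [20], and the known reductions lose at least constant factors [7, 22]. Ghoshal and Lee [7, Remark 1.3] suggest that a lossless reduction should exist for small-set expansion. We give one for small clusters, with a matching algorithm. To our knowledge, the results are new even when the motif is an edge.

**An Algorithm for the Whole Curve.** We propose *TRMC* (Threshold Rounding for Motif Conductance). It applies to any fixed motif, on graphs that have a small good cluster and no vertex of large volume. It attains a curve $F_k$ at every value of the cluster's conductance (Theorem 1).

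**A Lossless Lower Bound.** Under SSEH, the curve $F_k$ cannot be improved for edges or 2-connected motifs, and in particular for cliques (Theorem 3). The vertices of our hard instances are Poisson point configurations. A short martingale argument takes the place of the invariance principle.

**Explicit Optimal Constants.** When the optimum is small, *TRMC+* removes the assumptions on the cluster size and on the vertices (Theorem 2). For the same motifs and under SSEH, its leading constant is optimal for normalized cut at every volume cap. For motif conductance with clusters of unrestricted size, it is optimal within a factor $\sqrt{2\ln 2}<1.18$ (Theorem 4).

These results concern the limits of polynomial time. The exponents of our running times depend on the accuracy, and we make no claim of practical efficiency.

## 2 Preliminaries

### 2.1 Problem Formulation

Let $G(V,E)$ be a simple undirected graph on $n$ vertices, and let $\mathbb M$ be a fixed connected motif with $k\ge2$ vertices. An *instance* is a $k$-set that induces a copy of $\mathbb M$. All proofs also apply to non-induced copies. Let $N$ be the number of instances, and discard the vertices that lie in none.

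For $S\subseteq V$, let $cut(S)$ count the instances that meet both $S$ and $V\setminus S$. Let $vol(S)$ count the pairs $(u,e)$ with $e$ an instance and $u\in e\cap S$. We normalize these as
$$c(S)=cut(S)/N,\qquad p(S)=vol(S)/(kN).$$
A random vertex of a random instance has law $p$. Expectations $\mathbb E_u$ use this law, and $\mathbb E_e$ is uniform over instances.

**Definition 1 (objectives).** For $\emptyset\ne S\ne V$, put
$$\psi(S)=\frac{cut(S)}{vol(S)}=\frac{c(S)}{k\,p(S)},\qquad \nu(S)=\psi(S)+\psi(V\setminus S)=\frac{\psi(S)}{1-p(S)}.$$
The *motif conductance* is $\phi(S)=\max\{\psi(S),\psi(V\setminus S)\}$, which equals $\psi(S)$ when $p(S)\le1/2$. We call $\nu(S)$ the *normalized cut*. Let $\phi^*=\min_S\phi(S)$ and $\nu^*_\mu=\min\{\nu(S):0<p(S)\le\mu\}$.

**Definition 2 (clustered graph).** $G$ is *$(a,\varepsilon)$-clustered* if $p(u)\le a$ for every vertex $u$, and some nonempty $S^*$ has $p(S^*)\le a$ and $\psi(S^*)\le\varepsilon$.

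**Problem Statement.** Given an $(a,\varepsilon)$-clustered graph with $a$ small and a cap $\mu\in(0,1/2]$, find a nonempty set $S$ with $p(S)\le\mu$ and $\psi(S)$ as small as possible.

Let $\Phi$ be the standard normal distribution function, and let $I(s)=\Phi'(\Phi^{-1}(s))$. The symbols $g_A$ denote independent standard normal variables. The range of a vector is its largest entry minus its smallest.

**Definition 3 (template).** A *template* $\mathcal T$ has a finite set $Y$ of types, intensities $z:Y\to(0,\infty)$, and a finitely supported distribution over rules. A *rule* $r$ consists of types $y_1,\dots,y_k$ and weights $\lambda(A)\ge0$ on the nonempty sets $A\subseteq[k]$, with $\sum_{A\ni j}\lambda(A)=z(y_j)$ for each $j$. The cost of the template is
$$\mathrm{cost}(\mathcal T)=\frac{\mathbb E_r\sum_{A\ne[k]}\lambda(A)}{\mathbb E_r\sum_j z(y_j)}.$$

One may think of $\lambda(A)$ as the rate at which a tiny random cluster meets an instance in exactly the positions $A$. The cost is then the conductance of that cluster.

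**Definition 4 (the curve).** Each rule defines standard normal variables
$$Z_j=z(y_j)^{-1/2}\sum_{A\ni j}\sqrt{\lambda(A)}\,g_A .$$
For $m:Y\to[0,1]$, let $c_r(m)$ be the probability that some, but not all, of the events $Z_j\le\Phi^{-1}(m(y_j))$ occur. Put $c(m)=\mathbb E_r c_r(m)$ and $p(m)=\mathbb E_r\frac1k\sum_jm(y_j)$. Define
$$\mathrm{val}_\mu(\mathcal T)=\inf_{0<p(m)\le\mu}\frac{c(m)}{k\,p(m)},\qquad F_k(\varepsilon,\mu)=\sup_{\mathrm{cost}(\mathcal T)\le\varepsilon}\mathrm{val}_\mu(\mathcal T).$$

Our lower bounds use SSEH [20] in its form for randomized algorithms.

**Hypothesis (SSEH).** For every $\eta>0$ there is $\delta>0$ such that no randomized polynomial-time algorithm distinguishes the following cases for a regular graph on a vertex set $W$.

- *Yes:* some set of $\delta|W|$ vertices has edge expansion at most $\eta$.
- *No:* every set of $\delta|W|$ vertices has edge expansion at least $1-\eta$.

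Here the edge expansion of a set is the probability that a random step from a random vertex of the set leaves it.

### 2.2 Existing Solutions and Their Shortcomings

**Spectral clustering and peeling.** For edges and three-vertex motifs, Cheeger's inequality gives a set with $\phi\le2\sqrt{\phi^*}$ and $\nu\le2\sqrt{2\nu^*_{1/2}}$ [3]. The bound stated for PSMC [11] never falls below $1/2$. Its proof also identifies $\phi$ with $\psi$ on an intermediate set without showing that this set has at most half of the volume. We do not use that bound.

**Semidefinite programming.** For edges, Raghavendra, Steurer and Tetali [21] find a set of volume $O(\mu)$ and conductance $O(\sqrt{\varepsilon\log(1/\mu)})$. Raghavendra, Steurer and Tulsiani [22, Theorem 3.5] match this up to a constant under SSEH. Their Yes instances split into sets of expansion about $\varepsilon$, and their No instances expand like the Gaussian graph with correlation $1-\varepsilon/2$. We ask for only one good set, and the simplest case of our reduction gives correlation $1-\varepsilon$. Square-root bounds for hypergraphs, with unspecified constants, appear in [5, 8, 12].

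**Table 1. Accuracy guarantees.** Lower bounds assume SSEH. Ours also require an edge or a 2-connected motif. Arbitrarily small slacks are omitted.

| Method | Setting | Guarantee | Matching lower bound |
|---|---|---|---|
| Spectral [3] | $k\le3$ | $\phi\le2\sqrt{\phi^*}$ | not tight, by Theorem 2 |
| PSMC [11] | any $k$ | $\phi\le1/2+\phi^*/2$ (stated) | none |
| SDP [21] | $k=2$ | $\psi=O(\sqrt{\varepsilon\log(1/\mu)})$ | up to a constant [22] |
| TRMC | any $k$; clustered, $a$ small | $\psi\le F_k(\varepsilon,\mu)$ | exact at every $\varepsilon$ |
| TRMC+ | any $k$; $\nu^*_\mu$ small | $\psi\le K_k(\mu)\sqrt{\nu^*_\mu}$, see (2) | exact leading constant for $\nu$ |

## 3 TRMC: The Proposed Solution

### 3.1 The TRMC Algorithm

Describe an unknown set $S$ by Boolean variables $X_u$, so that $p(S)$ and $c(S)$ are polynomials of degree at most $1$ and $k$. A *pseudo-expectation* of degree $d$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$, taken modulo $X_u^2=X_u$. It must satisfy $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le d/2$. If $d\ge2k$, it gives a genuine distribution $\tilde{\Pr}$ for $S\cap e$ on each instance $e$.

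Write $x_u=\tilde{\mathbb E}X_u$ and $C_{uv}=\tilde{\mathbb E}[X_uX_v]-x_ux_v$. The matrix $C$ is positive semidefinite. The next lemma adapts the conditioning method of [2, 9, 23]. Its number of rounds does not depend on the size of the cluster.

**Lemma 1 (Decorrelation).** Fix $\theta>0$. Suppose we are given $a=p(S^*)$ and $\bar c=c(S^*)$ for some nonempty set $S^*$. In polynomial time we can find a pseudo-expectation of degree at least $2k$ with
$$\mathbb E_ux_u=a,\qquad \tilde{\mathbb E}\,c(S)\le\bar c,\qquad \mathbb E_{u,v}C_{uv}^2\le\theta a^2 .$$

*Proof.* Take $d=2k+2\lceil2/\theta\rceil+2$. For all monomials $q$ of admissible degree, impose
$$\tilde{\mathbb E}[q\,(p(S)-a)]=0,\qquad \tilde{\mathbb E}[q\,(\bar c-c(S))]\ge0 .$$
The set $S^*$ shows that this semidefinite program is feasible. Conditioning on $u$ replaces $\tilde{\mathbb E}[q]$ by $\tilde{\mathbb E}[X_uq]/x_u$. This preserves the constraints, lowers the degree by two, and changes $x_v$ to $x_v+C_{uv}/x_u$.

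Consider the potential $\mathbb E_vx_v^2/a\in[0,1]$, and condition on a vertex $u$ chosen with probability $p(u)x_u/a$. The volume constraint gives $\mathbb E_uC_{uv}=0$, so the expected increase of the potential is
$$a^{-2}\,\mathbb E_{u,v}[C_{uv}^2/x_u]\ \ge\ a^{-2}\,\mathbb E_{u,v}C_{uv}^2 .$$
Terms with $x_u=0$ are read as zero.

Suppose the right side exceeds $\theta$. Vertices with $x_u<\theta a/2$ are chosen with probability at most $\theta/2$. Hence some $u$ with $x_u\ge\theta a/2$ raises the potential by at least $\theta/2$. This can happen at most $2/\theta$ times. ∎

We condition only on events of inverse-polynomial probability, so we suppress the exponentially small error in solving the program. There are polynomially many possible pairs $(a,\bar c)$, and we try them all.

We also use the following standard fact. If $Z,Z'$ are jointly Gaussian standard normal variables, then for all $t,t'$,
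$$|\mathrm{Cov}(1_{Z\le t},1_{Z'\le t'})|\le|\mathbb E ZZ'|. \tag{1}$$

The next lemma discretizes the thresholds. Its error is proportional to the volume, which matters because $p(m)$ may be tiny.

**Lemma 2 (Discretization).** For all $\eta,\gamma>0$ there is $\tau=\tau(k,\eta,\gamma)>0$ with the following property. Suppose that in every rule of a template, distinct coordinates $Z_j,Z_l$ have correlation at most $1/(1+\eta)$. Let $m'$ be $m$ rounded down to multiples of $\tau$. Then for every $\beta\in[0,1]$,
$$c(m')-k\beta p(m')\le c(m)-k\beta p(m)+k\gamma p(m).$$

*Proof.* Fix a rule, and write $m_j=m(y_j)$ and $D(m)=c_r(m)-\beta\sum_jm_j$. It suffices to show that $D(m')\le D(m)+\gamma\sum_jm_j$.

If $Z_j$ and $Z_l$ have correlation $\rho\le1/(1+\eta)$, then
$$\Pr[Z_j\le t,\ Z_l\le t]\le\Phi\big(t\sqrt{2/(1+\rho)}\big)=o(\Phi(t))\qquad(t\to-\infty),$$
uniformly in $\rho$. Also $c_r(m)$ is at least the probability that exactly one event occurs. So there is $m_0>0$ such that $\max_jm_j\le m_0$ implies $c_r(m)\ge(1-\gamma)\sum_jm_j$. In that case,
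$$D(m')\le(1-\beta)\sum_jm'_j\le(1-\beta)\sum_jm_j\le D(m)+\gamma\sum_jm_j .$$
Take $\tau=\gamma m_0/(2k)$. If $\max_jm_j>m_0$, rounding changes $D$ by at most $2k\tau\le\gamma\sum_jm_j$. ∎

**Algorithm 1: TRMC**, with constants $\eta,\tau,\theta$. For each pair $(a,\bar c)$ for which the program of Lemma 1 is feasible:

1. Compute the pseudo-expectation of Lemma 1, and put $z_u=x_u/a$.
2. Let the *type* $\hat z_u$ be the least power of $1+\eta$ that is at least $(1+\eta)z_u+\eta$. Put $\sigma_u=\hat z_u-z_u$.
3. Sample a centered Gaussian vector with covariances $\tilde{\mathbb E}[X_uX_v]/a+\sigma_u1_{u=v}$. Divide coordinate $u$ by $\sqrt{\hat z_u}$ to obtain $Z_u$.
4. For every map $m$ from types to multiples of $\tau$ in $[0,1]$, form the set $\{u:Z_u\le\Phi^{-1}(m(\hat z_u))\}$.

Repeat Steps 3 and 4 $O(\log n)$ times. Among all sets formed with $0<p(S)\le\mu+\gamma$, and all singletons, return one that minimizes $\psi$.

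**Theorem 1.** Fix a motif of order $k$, and fix $\varepsilon,\gamma\in(0,1)$ and $\mu\in(0,1/2]$. There is $a_0>0$ such that, for suitable constants, TRMC runs in polynomial time and, on every $(a_0,\varepsilon)$-clustered graph, returns with high probability a set with
$$0<p(S)\le\mu+\gamma,\qquad\psi(S)\le F_k(\varepsilon+\gamma,\mu)+\gamma .$$

*Proof.* Put $\eta=\gamma/5$ and $\tau=\tau(k,\eta,\gamma/4)$. We choose $\theta$ and $a_0\le\mu$ at the end. Since $\eta\le\hat z_u=O(kN)$, there are $O(\log n)$ types. Thus Step 4 tries polynomially many maps.

Let $\beta=F_k(\varepsilon+\gamma,\mu)+\gamma$. We may assume $\beta<1$, since singletons have $\psi=1$. Consider the pair $(a,\bar c)$ of the promised cluster, so that $a\le a_0$ and $\bar c\le k\varepsilon a$.

*The template.* Turn a uniformly random instance $e$ into a rule, with the types of its vertices and the weights
$$\lambda(A)=\tilde{\Pr}[S\cap e=A]/a+\sum_{u\in e}\sigma_u1_{A=\{u\}} .$$
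The intensity of type $\hat z_u$ is $\hat z_u$. The Gaussian vector of this rule has the same law as $(Z_u)_{u\in e}$. We have $\mathbb E_uz_u=1$ and $\sigma_u\le3\eta z_u+2\eta$, so the cost is at most $\varepsilon+5\eta=\varepsilon+\gamma$. For $u\ne v$,
$$0\le\mathbb EZ_uZ_v=\frac{\tilde{\mathbb E}[X_uX_v]}{a\sqrt{\hat z_u\hat z_v}}\le\min\Big\{\frac1{1+\eta},\ \frac{C_{uv}+x_ux_v}{a\eta}\Big\}.$$

*The conductance.* By the definition of $F_k$, some $m$ has $0<p(m)\le\mu$ and $c(m)\le k(\beta-3\gamma/4)p(m)$. Lemma 2 gives a map $m'\le m$, tried in Step 4, with
$$\beta p(m')-c(m')/k\ge\gamma p(m)/2>0 .$$
Let $S$ be the set formed from $m'$. Let $q>0$ be the relative volume of the vertices on whose type $m'$ is positive. The variable $\beta p(S)-c(S)/k$ is at most $q$, and its mean is at least $\gamma\tau q/2$. It is therefore positive with probability at least $\gamma\tau/2$. When it is positive, $S\neq\emptyset$ and $\psi(S)<\beta$.

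*The volume.* We have $\mathbb E\,p(S)=p(m')\le\mu$. By (1), Lemma 1 and Cauchy–Schwarz,
$$\mathrm{Var}\,p(S)\le(\sqrt\theta+a_0)/\eta+\sum_up(u)^2\le(\sqrt\theta+a_0)/\eta+a_0 .$$
Choose $\theta$ and $a_0$ so that this is at most $\gamma^3\tau/4$. By Chebyshev's inequality, $p(S)>\mu+\gamma$ has probability at most $\gamma\tau/4$. Each repetition thus succeeds with probability at least $\gamma\tau/4$. ∎

### 3.2 TRMC+: Clusters of Any Size

For small optima, the guarantee becomes explicit. Let $w$ range over probability distributions on the nonempty proper subsets of $[k]$, and define
$$R_k=\max_w\ \mathbb E\ \mathrm{range}\Big(\sum_{A\ni j}\sqrt{w(A)}\,g_A\Big)_{j\in[k]},\qquad K_k(\mu)=\frac{R_k\,I(\mu)}{\mu\sqrt k}. \tag{2}$$
The squared $L^2$ distance between coordinates $j$ and $l$ is the $w$-probability that $A$ separates them. We evaluate $R_k$ in Section 3.3.

**Lemma 3 (Gaussian cuts).** Let $Z_1,\dots,Z_k$ be jointly Gaussian standard normal variables with $\mathbb E(Z_j-Z_l)^2\le D^2$ for all $j,l$. Then
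$$\Pr[\min_jZ_j\le t<\max_jZ_j]=\Phi'(t)\,\mathbb E\,\mathrm{range}(Z)+O_k((1+t^2)D^2).$$

*Proof.* The claim is trivial for $D>1/2$. Otherwise write $Z_j=\rho_jZ_1+W_j$, with $(W_j)$ independent of $Z_1$. Then $1-\rho_j\le D^2$ and $\|W_j\|_2\le D$.

Put $T_j=(t-W_j)/\rho_j$, so that $Z_j\le t$ exactly when $Z_1\le T_j$. The probability in question is $\mathbb E[\Phi(\max T_j)-\Phi(\min T_j)]$. By Taylor expansion at $t$, it equals $\Phi'(t)\,\mathbb E\,\mathrm{range}(T)+O_k((1+t^2)D^2)$. Finally, $T_j$ differs from $t+Z_1-Z_j$ by $O((1+|t|)D^2)$ in $L^2$. ∎

**Lemma 4 (Monotonicity).** The function $I(s)/(s(1-s))$ is nonincreasing on $(0,1/2]$. The function $I(s)/(s\sqrt{1-s})$ is nonincreasing on $(0,1)$.

*Proof.* Let $h(t)=\Phi'(t)/(1-\Phi(t))$. Sampford [24] proves that $h$ is convex, that $0<h'<1$, and that $h(t)\ge(3t+\sqrt{t^2+8})/4$ for $t\ge0$.

At $s=\Phi(t)$, the first function equals $h(t)+h(-t)$, which is even and convex in $t$. The second has logarithmic derivative $h(t)/2-t-h(-t)$ in $t$. For $t\ge0$,
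$$h(t)/2\le(t+h(0))/2\le\max\{t,h(0)\}\le t+h(-t).$$
For $t=-b<0$,
$$t+h(-t)=h(b)-b\ge\frac1{b+\sqrt2}\ge\Phi'(b)\ge h(t)/2 .\qquad∎$$

**Algorithm 2: TRMC+**, with constants $\iota,\theta$. For each feasible pair $(a,\bar c)$:

1. Compute the pseudo-expectation of Lemma 1, and put $z_u=x_u/a$.
2. For an offset $o\in[0,1)$, group the vertices with $z_u>0$ into buckets $B=\{u:z_B\le z_u<e^\iota z_B\}$, where $z_B=e^{\iota(i+o)}$ and $i\in\mathbb Z$. Try all of the at most $n+1$ resulting partitions.
3. If $p(B)\le\mu+\gamma$, form the set $B$. Otherwise sample a centered Gaussian vector on $B$ with covariance $C$, and scale its coordinates to standard normal variables $Z_u$. Form the set $\{u\in B:Z_u\le\Phi^{-1}(\mu/p(B))\}$.

Repeat Step 3 $O(\log n)$ times, using only pairs with $a\le\mu$. Return the set of least $\psi$ among those formed with $0<p(S)\le\mu+\gamma$.

**Theorem 2.** Fix a motif of order $k$, and fix $\mu\in(0,1/2]$ and $\gamma\in(0,1/4)$. There is $\nu_0>0$ such that, for suitable constants, TRMC+ runs in polynomial time and, on every graph with $\nu^*_\mu\le\nu_0$, returns with high probability a set with
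$$0<p(S)\le\mu+\gamma,\qquad\psi(S)\le(K_k(\mu)+\gamma)\sqrt{\nu^*_\mu}.$$

*Proof.* Implied constants depend only on $k,\mu,\gamma$. We choose $\iota<1/12$ small, and then $\theta$ and $\nu_0$ small in terms of $\iota$. Write $\nu=\nu^*_\mu$, and take $(a,\bar c)$ from an optimal set. Let $w_e=\tilde{\Pr}[e\text{ is cut}]$. Then
$$\mathbb E_ew_e\le k\nu a(1-a),\qquad |x_u-x_v|\le w_e\quad(u,v\in e).$$

*Choosing a bucket.* A random offset separates $u$ from $v$ with probability at most $\min\{1,|\ln z_u-\ln z_v|/\iota\}$. Multiplied by $z_u$, this is at most $2|z_u-z_v|/\iota$, as one sees by distinguishing whether $z_v\ge z_u/2$. Hence some offset gives
$$\sum_Bz_B\,c(B)\le2k^3\nu/\iota .$$

Put $W_B=\mathbb E_e[w_e1_{e\subseteq B}]$, and pick a bucket $B$ with probability $b_B=\mathbb E_u[z_u1_{u\in B}]$. Note that $z_Bp(B)\le b_B\le e^\iota z_Bp(B)$. The event $z_B<\iota$ has probability at most $2\iota$. By Markov's inequality:

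- the event $z_Bc(B)/b_B>2k^3\nu/\iota^2$ has probability at most $\iota$;
- the event $W_B/b_B>(1+4\iota)k\nu a(1-a)$ has probability at most $1/(1+4\iota)<1-3\iota$.

So some bucket avoids all three events. With $q=p(B)$ and $\bar x=az_B$, it satisfies
$$z_B\ge\iota,\qquad c(B)=O(\nu q/\iota^2),\qquad W_B\le(1+O(\iota))\,k\nu(1-a)\,\bar x\,q .$$
If $q\le\mu+\gamma$, then $\psi(B)=O(\nu/\iota^2)\le\gamma\sqrt\nu$, and we are done.

*Rounding a large bucket.* Otherwise let $s=\mu/q\in[\mu,\mu/(\mu+\gamma)]$. Since $z_Bq\le1$, we have $\bar x\le a/q\le s$. Thus $C_{uu}=x_u(1-x_u)=(1+O(\iota))\bar x(1-\bar x)$ on $B$. For $u,v\in B$,
$$\mathbb E(Z_u-Z_v)^2\le\frac{C_{uu}+C_{vv}-2C_{uv}}{\sqrt{C_{uu}C_{vv}}}\le\kappa\,\tilde{\Pr}[X_u\ne X_v],\qquad\kappa=\frac{1+O(\iota)}{\bar x(1-\bar x)} .$$

For $e\subseteq B$, let $w$ in (2) be the local law of $S\cap e$ given that $e$ is cut. The Sudakov–Fernique inequality says that the expected maximum of a centered Gaussian vector is monotone in its pairwise $L^2$ distances. It gives $\mathbb E\,\mathrm{range}(Z_u)_{u\in e}\le R_k\sqrt{\kappa w_e}$.

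The ratio $(1-a)/(1-a/q)$ is nondecreasing in $a$, and $a\le\mu$. Therefore
$$\kappa W_B\le(1+O(\iota))\,k\nu q\,\frac{1-\mu}{1-s}.$$
At most a fraction $q$ of the instances lie inside $B$. Lemma 3 and Cauchy–Schwarz now show that the set $S$ of Step 3 satisfies
$$\begin{aligned}\mathbb E\,c(S)&\le c(B)+I(s)R_k\sqrt{q\kappa W_B}+O(\kappa W_B)\\&\le(1+O(\iota))\,R_k\sqrt{k\nu}\;\mu\sqrt{1-\mu}\;\frac{I(s)}{s\sqrt{1-s}}+O(\nu/\iota^2)\\&\le(1+O(\iota))\,k\mu K_k(\mu)\sqrt\nu+O(\nu/\iota^2).\end{aligned}$$
The last line uses Lemma 4 and $s\ge\mu$.

Finally, $\mathbb E\,p(S)=\mu$. By (1) and Lemma 1, $\mathrm{Var}\,p(S)=O(\sqrt\theta\,a/\bar x)=O(\sqrt\theta/\iota)$. The event $c(S)\le(1+\iota)\mathbb E\,c(S)$ has probability at least $\iota/2$. For small $\theta$, the event $|p(S)-\mu|>\iota$ has probability at most $\iota/4$. So with probability at least $\iota/4$, the set $S$ has the required volume and
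$$\psi(S)\le(1+O(\iota))K_k(\mu)\sqrt\nu+O(\nu/\iota^2)\le(K_k(\mu)+\gamma)\sqrt\nu .\qquad∎$$

### 3.3 Lower and Upper Bounds of $R_k$

Clearly $R_2=\sqrt{2/\pi}$. For $k=3$, the range is half the sum of the three pairwise absolute differences, and the three squared $L^2$ distances sum to $2$. Concavity of the square root gives $R_3=\sqrt{3/\pi}$.

In general, let $M_k$ be the expected maximum of $k$ independent standard normal variables. Taking $w$ uniform on the sets of size $\lfloor k/2\rfloor$ gives $R_k\ge\sqrt{k/(k-1)}\,M_k$ for even $k$, and $R_k\ge\sqrt{(k+1)/k}\,M_k$ for odd $k$.

For the upper bound, subtract $\frac12\sum_A\sqrt{w(A)}g_A$ from every coordinate in (2). This keeps the range and makes every variance $1/4$. Mulgund [15] proves that the expected maximum of $k$ jointly Gaussian standard normal variables is at most $\sqrt{k/(k-1)}\,M_k$. Hence $R_k\le\sqrt{k/(k-1)}\,M_k$, with equality for even $k$. None of our theorems depends on [15].

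**Implications of Theorem 2.** For $k\in\{2,3\}$ we have $K_k(1/2)=\sqrt2/\pi$, and always $\nu^*_{1/2}\le2\phi^*$. As the optimum tends to zero, TRMC+ therefore achieves
$$\nu(S)\le\Big(\frac{2\sqrt2}\pi+o(1)\Big)\sqrt{\nu^*_{1/2}},\qquad\phi(S)\le\Big(\frac2\pi+o(1)\Big)\sqrt{\phi^*}.$$
Here $o(1)$ means any fixed positive constant, once the optimum is small enough. Both bounds improve the spectral guarantee by a factor of $\pi$.

## 4 Optimality of the Guarantees

Throughout this section, $\mathbb M$ is an edge or is 2-connected.

### 4.1 Two Analytic Lemmas

The first lemma is a computation of Neeman [16]. We include its proof for completeness.

**Lemma 5.** Let $Z$ be a centered Gaussian vector with unit variances and a positive definite correlation matrix with entries $\rho_{jl}\ge0$. For $x\in(0,1)^k$, put $J(x)=\Pr[Z_j\le\Phi^{-1}(x_j)\ \forall j]$. Then:

1. $J(x)\ge\prod_jx_j$.
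2. $\sum_{j,l}\rho_{jl}\,\partial_j\partial_lJ(x)\,b_jb_l\le0$ for all $b\in\mathbb R^k$.
3. The function $s\mapsto J(s,\dots,s)$ is convex.

*Proof.* Part 1 is Slepian's inequality. Let $H(t)=\Pr[Z_j\le t_j\ \forall j]$, and write subscripts for derivatives. Then
$$H_j=\Phi'(t_j)\Pr[Z_l-\rho_{jl}Z_j\le t_l-\rho_{jl}t_j\ \ \forall l\ne j].$$
Hence $H_{jl}\ge0$ for $j\ne l$, and $H_{jj}=-t_jH_j-\sum_{l\ne j}\rho_{jl}H_{jl}$. With $I_j=I(x_j)$, the chain rule gives
$$J_{jl}=\frac{H_{jl}}{I_jI_l}\quad(j\ne l),\qquad J_{jj}=-\frac{\sum_{l\ne j}\rho_{jl}H_{jl}}{I_j^2}.$$
The sum in Part 2 thus equals $-\sum_{j<l}\rho_{jl}H_{jl}(b_j/I_j-b_l/I_l)^2$. The second derivative in Part 3 equals $\sum_{j\ne l}(1-\rho_{jl})H_{jl}/I(s)^2$. ∎

Let $T$ be the random-walk operator of an SSEH instance on $W$. Measures and norms on $W$ refer to the uniform distribution. We may assume $\delta|W|\ge2$.

**Lemma 6.** For all $B,\zeta>0$, the following holds when $\eta$ is small enough, whatever $\delta$ is. In the No case, every $h:W\to[-1,1]$ with $\|h\|_2^2\le B\delta$ satisfies $\|Th\|_3^3\le\zeta\delta$.

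*Proof.* Let $Q(U)=\langle1_U,T1_U\rangle$. Sets of measure $\delta$ have $Q\le\eta\delta$, and so do their subsets. Passing to a random subset of measure $\delta$ shows that $Q(U)\le2r^2\eta\delta$ whenever $U$ has measure at most $r\delta$ and $r\ge1$.

Fix $t>0$, and let $U_1=\{|h|>t/2\}$ and $U_2=\{|Th|>t\}$. Their union has measure at most $r\delta$, where $r=1+5B/t^2$. A step from any vertex of $U_2$ enters $U_1$ with probability at least $t/2$. So $U_2$ has measure at most $(2/t)Q(U_1\cup U_2)\le4r^2\eta\delta/t$. It follows that
$$\|Th\|_3^3\le tB\delta+4r^2\eta\delta/t .$$
Choose $t$ small, and then $\eta$ small. ∎

### 4.2 The Poisson Reduction

**Lemma 7 (Lossless reduction).** Fix a template and constants $\alpha,\zeta>0$. There is $\eta>0$ such that, for every fixed $\delta$, a randomized polynomial-time reduction maps SSEH instances with parameters $(\eta,\delta)$ to simple graphs $G$. With probability at least $0.9$, every vertex of $G$ has $p(u)\le\zeta$, and the following holds.

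- *Yes case.* Some set $S$ satisfies
$$\Big|p(S)-\mathbb E_r\frac1k\sum_j\big(1-e^{-\alpha z(y_j)}\big)\Big|\le\zeta,\qquad c(S)\le\alpha\,\mathbb E_r\Big[e^{-\alpha\lambda([k])}\sum_{A\ne[k]}\lambda(A)\Big]+\zeta .$$
- *No case.* For every set $S$ there is $m:Y\to[0,1]$ with $|p(S)-p(m)|\le\zeta$ and $c(S)\ge c(m)-\zeta$.

*Proof.* We choose small constants $\sigma,\tau$, and then $\eta$. A *small* error is one that these choices make smaller than any desired multiple of $\zeta$, independently of $\delta$.

**Step 1: a random tuple of states.** A *state* is a pair $(y,\omega)$, where $y$ is a type and $\omega$ is a finite multiset of points of $W$. Generate $k$ states as follows.

1. Draw a rule. Let $\lambda'$ be $\lambda$ with $\sigma$ added to every singleton, and put $\kappa_A=\alpha\lambda'(A)/\delta$.
2. Independently for each $A$, draw a Poisson number of uniform points of $W$, with mean $\kappa_A$. Give a copy of each of these points to every $j\in A$.
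3. Move every copy by one independent step of the random walk.
4. Give each $j$ a further Poisson number of fresh uniform points, with mean $\kappa_0=\alpha\sigma/\delta$.

Let $\omega_j$ be the multiset held by $j$, and output the states $(y_j,\omega_j)$. Given the rule, $\omega_j$ is a uniform Poisson process with mean size $\alpha(z(y_j)+2\sigma)/\delta$. Its law therefore depends only on $y_j$.

**Step 2: the Yes case.** Let $S_0\subseteq W$ be the promised set, and select the states with a point in $S_0$. The expected number of copies whose step enters or leaves $S_0$ is at most $2k\alpha\eta(\max z+\sigma)$. The expected number of points drawn in $S_0$ by the two $\sigma$-terms is $2k\alpha\sigma$. Both numbers are small.

If neither event occurs, state $j$ is selected exactly when some $A\ni j$ drew a point in $S_0$ from its original weight $\lambda(A)$. The numbers of such points are independent Poisson variables with means $\alpha\lambda(A)$. A cut requires no such point for $[k]$ and at least one for some $A\ne[k]$. This gives both Yes bounds for the random tuple, up to small errors.

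**Step 3: the No case.** Let $f$ be any function from states to $[0,1]$, and let $m(y)$ be its mean on states of type $y$. Fix a rule, and write $f_j=f(y_j,\cdot)$. We claim that, up to a small error,
$$\mathbb E\prod_jf_j(\omega_j)\le\Pr[Z_j\le\Phi^{-1}(m(y_j))\ \forall j]. \tag{3}$$

We may replace $f$ by $\tau+(1-2\tau)f$, since each side changes by at most $k\tau$. We may also define $Z$ from $\lambda'$ in place of $\lambda$. Indeed, each $Z_j$ moves by a small amount in $L^2$ and has bounded density, so the error is small uniformly in $m$. With $\kappa^{(j)}=\sum_{A\ni j}\kappa_A$, the correlations are now
$$\rho_{jl}=\sum_{A\ni j,l}\kappa_A\Big/\sqrt{\kappa^{(j)}\kappa^{(l)}} .$$
They are nonnegative, do not depend on $\delta$, and form a positive definite matrix. Let $J$ be as in Lemma 5. Its third derivatives are bounded on $[\tau,1-\tau]^k$.

Let the points of each $A$ arrive at rate $\kappa_A$ during the time interval $[0,1]$. The history at time $s$ records the arrivals so far, but not the walk steps or the fresh points. Let $L_j(s)$ be the conditional expectation of $f_j(\omega_j)$ given this history. Then $L_j(0)=m(y_j)$. Given the full history, the $\omega_j$ are independent, so Lemma 5(1) gives
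$$\mathbb E\prod_jf_j(\omega_j)=\mathbb E\prod_jL_j(1)\le\mathbb E\,J(L(1)).$$
It remains to show that $\mathbb E\,J(L(s))$ grows by at most a small amount.

Condition on the history at time $s$, and put $h_j(v)=\mathbb E[f_j(\omega_j+v)-f_j(\omega_j)]$, where $\omega_j+v$ has one extra point at $v$. The arrival of a point $u$ for $A$ changes $L_j$ by
$$\Delta^A_j(u)=1_{j\in A}\,(Th_j)(u).$$
Between arrivals, the martingale $L$ has the compensating drift $-\sum_A\kappa_A\mathbb E_u\Delta^A(u)$. Consequently
$$\frac d{ds}\mathbb E\,J(L)=\mathbb E\sum_A\kappa_A\,\mathbb E_{u\in W}\big[J(L+\Delta^A(u))-J(L)-\langle\nabla J(L),\Delta^A(u)\rangle\big].$$
Both $L$ and $L+\Delta^A(u)$ lie in $[\tau,1-\tau]^k$, so we can expand to second order. For each $u$, the second-order terms sum to
$$\tfrac12\sum_{j,l}\rho_{jl}\,\partial_j\partial_lJ(L)\,b_jb_l,\qquad b_j=\sqrt{\kappa^{(j)}}\,(Th_j)(u).$$
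This is nonpositive by Lemma 5(2). The remainder is at most $B'\delta^{-1}\sum_j\mathbb E\|Th_j\|_3^3$, where $B'$ depends on neither $\eta$ nor $\delta$.

To bound the remainder, we use the fresh points of $j$. Still conditioning on the history, put
$$\Xi=\sum_{v\text{ fresh}}h_j(v)-\kappa_0\,\mathbb E_{v\in W}h_j(v).$$
Then $\mathbb E\,\Xi^2=\kappa_0\|h_j\|_2^2$. A Poisson variable $P$ with mean $t$ satisfies $\mathbb E[(P-t)g(P)]=t\,\mathbb E[g(P+1)-g(P)]$. Applying this to the number of fresh points at each $v$ gives
$$\mathbb E[f_j(\omega_j)\,\Xi]=\kappa_0\|h_j\|_2^2 .$$
By Cauchy–Schwarz, $\kappa_0\|h_j\|_2^2\le1$. That is, $\|h_j\|_2^2\le\delta/(\alpha\sigma)$ for every history. Also $|h_j|\le1$. Lemma 6 now makes the remainder small, which proves (3).

Apply (3) to both $f$ and $1-f$, use the symmetry $Z\mapsto-Z$, and average over rules. Up to a small error,
$$\mathbb E\Big[1-\prod_jf_j(\omega_j)-\prod_j(1-f_j(\omega_j))\Big]\ge c(m). \tag{4}$$

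**Step 4: a simple graph.** For each type, merge all states with more than $r_0$ points into one state. The constant $r_0$ depends on $\delta$ and is chosen so that the merged states have small probability. This changes Step 2 by a small error and does not affect Step 3. The number $\Omega$ of states is now polynomial in $|W|$.

Let $D$ be a large constant. Replace each state by a cloud of $\ell=(D\Omega k^2)^k$ vertices. Sample $D\Omega\ell$ hyperedges independently, each by drawing a tuple of states and then an independent uniform vertex from each cloud. Rational approximations of the constant parameters suffice for this sampling.

For a vertex set $S$, let $f$ give the fraction of each cloud that lies in $S$. A sampled hyperedge is cut with the probability on the left of (4). The expected fraction of its positions in $S$ is $p(m)$. By Hoeffding's inequality and a union bound over all $2^{\Omega\ell}$ sets, with high probability both empirical quantities are within $O(D^{-1/2})$ of their means for every $S$. In particular, every singleton has small volume.

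The expected number of hypergraph cycles of length $i\le k$ is at most $(D\Omega k^2)^i\le\ell$. Here a hyperedge with a repeated vertex counts as a cycle of length one. Delete one hyperedge from each such cycle. With probability at least $0.95$, this removes only an $O(k/D)$ fraction of the hyperedges.

Place a copy of $\mathbb M$ on each remaining hyperedge, and call the resulting graph $G$. Two hyperedges share at most one vertex, and every cycle of $G$ of length at most $k$ lies within one hyperedge. In a 2-connected graph, any two edges lie on a common cycle. So the instances of $\mathbb M$ in $G$ are exactly the remaining hyperedges. The same is clear when $\mathbb M$ is an edge. Steps 2 and 3 now give the lemma. ∎

### 4.3 Matching Lower Bounds

Lemma 7 has an additive error, so it says nothing about very small output sets. We handle such sets by running the algorithm repeatedly.

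**Theorem 3.** Assume SSEH, and let $\mathbb M$ be an edge or a 2-connected motif of order $k$. Fix $\varepsilon\in(0,1)$, $\mu\in(0,1/2]$ and $a,\gamma>0$. No randomized polynomial-time algorithm returns, on every $(a,\varepsilon+\gamma)$-clustered graph, a set with
$$0<p(S)\le\mu-\gamma,\qquad\psi(S)\le F_k(\varepsilon,\mu)-\gamma .$$

*Proof.* Suppose such an algorithm exists. Its output can be checked, so repetition makes its failure probability negligible. Let $\beta=F_k(\varepsilon,\mu)-\gamma$, and take a template with cost at most $\varepsilon$ and $\mathrm{val}_\mu\ge\beta+\gamma/2$.

Let $a_1=\mathbb E_r\frac1k\sum_j(1-e^{-\alpha z(y_j)})$. For small $\alpha$, we have
$$a_1\le a/2,\qquad\alpha\,\mathbb E_r\sum_{A\ne[k]}\lambda(A)\le k(\varepsilon+\gamma/2)a_1 .$$
Fix such an $\alpha$. Choose $\xi$ sufficiently small in terms of $k,\gamma,a_1$, and then $\zeta$ sufficiently small in terms of $\xi$. Apply Lemma 7 to obtain $G$.

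Start with $U=\emptyset$. While $p(U)<\xi$, run the algorithm on $G-U$. If it returns a set that meets its guarantee in $G-U$, add that set to $U$. Otherwise answer No. If the loop ends, answer Yes.

In the Yes case, deleting $U$ removes at most a fraction $k\xi$ of the instances. The good set loses at most $k\xi$ of relative volume and gains no cut instance. So $G-U$ remains $(a,\varepsilon+\gamma)$-clustered, and we answer Yes.

Conversely, suppose the loop ends. An instance cut by $U\cup S$ is either cut by $U$, or avoids $U$ and is cut by $S$. By induction, the final set satisfies
$$c(U)\le k\beta p(U),\qquad\xi\le p(U)\le\mu-\gamma+k\xi .$$
In the No case, Lemma 7 gives a map $m$ with $0<p(m)\le\mu$ and
$$c(U)\ge c(m)-\zeta\ge k(\beta+\gamma/2)(p(U)-\zeta)-\zeta>k\beta p(U).$$
This is a contradiction, so we answer No. The procedure distinguishes the two cases, contrary to SSEH. ∎

**Theorem 4.** Assume SSEH, and let $\mathbb M$ be an edge or a 2-connected motif of order $k$. Fix $\mu\in(0,1/2]$ and $\gamma,\nu_0>0$. No randomized polynomial-time algorithm achieves either of the following.

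1. On every graph with $\nu^*_\mu\le\nu_0$, it returns a set with $0<p(S)\le\mu$ and
$$\nu(S)\le\Big(\frac{K_k(\mu)}{1-\mu}-\gamma\Big)\sqrt{\nu^*_\mu}.$$
2. On every graph with $\phi^*\le\nu_0$, it returns a set with
$$\phi(S)\le\Big(\frac{K_k(1/2)}{\sqrt{\ln2}}-\gamma\Big)\sqrt{\phi^*}.$$

*Proof.* Let $w$ attain $R_k$. We may assume that $w$ is invariant under complementation, since symmetrizing it preserves all pairwise distances. For small $\varepsilon$, take the template with one type of intensity $1$ and the single rule
$$\lambda(A)=k\varepsilon w(A)\quad(A\ne[k]),\qquad\lambda([k])=1-k\varepsilon/2 .$$
Its cost is $\varepsilon$, and $m$ is now a single number. By Lemma 3,
$$\frac{c(m)}{km}=K_k(m)\sqrt\varepsilon+O(\varepsilon),$$
uniformly for $m$ in compact subsets of $(0,1)$.

By Lemma 5(3) and continuity in the correlations, the function $c(m)=1-J(m,\dots,m)-J(1-m,\dots,1-m)$ is concave. It vanishes at zero, so $c(m)/m$ is nonincreasing. Moreover $K_k(m)\to\infty$ as $m\to0$. Together with Lemma 4, these facts give the following. For any $\gamma'>0$ there is $\mu'>\mu$ such that, for all small $\varepsilon$ and all $m\in(0,\mu']$,
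$$\frac{c(m)}{km}\ge(K_k(\mu)-\gamma')\sqrt\varepsilon,\qquad\frac{c(m)}{km(1-m)}\ge\Big(\frac{K_k(\mu)}{1-\mu}-\gamma'\Big)\sqrt\varepsilon. \tag{5}$$
We take $\gamma'$ much smaller than $\gamma$, and run the loop from the proof of Theorem 3. As before, $\xi$ and $\zeta$ are chosen last.

*Part 1.* Take $\alpha$ small. In the Yes case, every graph $G-U$ has $\nu^*_\mu\le(1+\gamma')\varepsilon$. Each call then returns a set of volume at most $\mu$ with
$$\nu\le\beta:=\Big(\frac{K_k(\mu)}{1-\mu}-\frac\gamma2\Big)\sqrt\varepsilon .$$
We answer No if a call fails to do so.

Suppose the loop ends, and let $q\ge\xi$ be the relative volume of the final $U$. Let $q'$ be the volume of the last returned set in its own graph, divided by the total volume of $G$. Then $q-k\xi\le q'\le\mu$. Summing the cuts of the returned sets gives
$$c(U)/k\le\beta(q-q'^2)\le\beta q(1-q+2k\xi).$$
In the No case, this contradicts Lemma 7 and the second inequality in (5).

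*Part 2.* Take $\mu=1/2$ and $\alpha$ slightly below $\ln2$. The Yes set has volume slightly below $1/2$. By Lemma 7, its conductance in each $G-U$ is at most $(1+\gamma')\varepsilon\ln2$. The smaller side of each returned cut therefore has $\psi\le(K_k(1/2)-\gamma/2)\sqrt\varepsilon$. The proof of Theorem 3 now applies, using the first inequality in (5). ∎

**Discussions.** Theorems 1 and 3 match at every $\varepsilon$ and $\mu$, up to arbitrarily small changes in the parameters. Since $\nu=\psi/(1-p)$, Theorems 2 and 4(1) identify $K_k(\mu)/(1-\mu)$ as the optimal leading constant for normalized cut, allowing an arbitrarily small excess over the cap. For $\mu=1/2$ no excess is needed, because a set can be replaced by its complement. For edge or triangle conductance with clusters of unrestricted size, the optimal constant under SSEH lies between $0.540$ and $2/\pi<0.637$.

## 5 Related Work

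**Traditional Graph Clustering.** Pairing a rounding scheme with a reduction built from the same relaxation is the method of Raghavendra [18]. Exhaustive search over rounding functions appears in [19]. Conditioning comes from [2, 9, 23], and Gaussian thresholds that depend on vertex marginals are used in [1, 23].

Our reduction builds on Raghavendra, Steurer and Tulsiani [22]. Their vertices are tuples of vertices of the SSEH instance, with most coordinates hidden, and our Poisson configurations are a limiting form of such tuples. Ghoshal and Lee [7] lift integrality gaps of general globally constrained problems to SSEH hardness, with a loss that depends on the arity and the volume. Our lifting has no loss, but it concerns only expansion problems with a small good set.

Inequality (3) is a Poisson version of Borell's theorem [4] and its extensions to several sets [10, 16]. Interpolation with the function $J$ is due to Mossel and Neeman [14], and a discrete version with third-moment errors appears in [6]. A recent preprint [17] reports that uniform sparsest cut is NP-hard to approximate within any constant factor. That statement concerns the approximation ratio, while ours concern the guarantee as a function of the optimum.

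**Higher-order Graph Clustering.** Motif conductance was introduced in [3], and the request for a guarantee covering all motifs is taken from [11]. Cheeger-type algorithms and hardness results for hypergraph and vertex expansion are given in [5, 12, 13]. The closest algorithm to ours is that of Ghoshal and Louis [8]. It combines conditioning with Gaussian thresholds for hypergraph clusters of a prescribed constant volume, and its guarantee is stated up to constant factors.

## 6 Conclusion

Under SSEH, for edges and 2-connected motifs, we determined the best polynomial-time guarantee for motif conductance on graphs with a small good cluster and no vertex of large volume. Under the same hypothesis and for the same motifs, we found the optimal leading constant for normalized cut with clusters of any size.

Three questions remain open. We have no closed form for $F_k$ at fixed $\varepsilon$. For conductance with clusters of unrestricted size, our constants differ by a factor $\sqrt{2\ln2}$. Finally, our lower bounds do not cover motifs with a cut vertex.
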